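\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\play}{\mathit{play}}
\newcommand{\RAT}{\mathit{RAT}}
\newcommand{\true}{\mathit{true}}
\newcommand{\pr}{\mathit{pr}}
\newcommand{\Sat}{\mathit{Sat}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\Con}{\mathcal{C}}
\newcommand{\NN}{\mathbb{N}}
\renewcommand{\phi}{\varphi}

\title{A Trilemma for Self-Referential ``All I Know''}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and Pass characterize iterated admissibility using an ``all I know'' operator, which requires a player to give positive probability to every formula of a fixed language that is consistent with what he believes. That language cannot express the operator itself. Here, the operator is added to the language over which it quantifies, for finite games with at least two players, each with at least two strategies. The definition becomes circular, but it is shown to determine a unique logic, which is decidable (for rational payoffs) and still characterizes iterated admissibility. Call an interpretation of the operator \emph{full} if every formula consistent in this logic holds at some state. The canonical structure (the universal type space) has no full interpretation, because it contains a liar. More generally, a structure with a full interpretation can have any two of the following properties, but not all three: being complete, being standard Borel, and being strongly measurable. Moreover, under a full interpretation of a complete structure, ``all I know'' is never a Borel function of the hierarchy of beliefs.
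\end{abstract}

\section{Introduction}

\emph{Caution} is the requirement that a player not rule anything out without a reason. It is what separates admissibility from mere best response \citep{Pearce84}, and every epistemic account of iterated admissibility has to say what ``anything'' ranges over. \citet{BFK08} let it range over the open sets of a \emph{complete} structure, one where every possible belief is held by some type; \citet{KL23} show how much depends on this choice. \citet{HP09} (HP from now on) let it range over the formulas of a language. Adapting an idea of \citet{Lev90}, they take $O_i\phi$, ``all $i$ knows is $\phi$'', to hold if $i$ is certain of $\phi$ and gives positive probability to every formula about the other players that is consistent with $\phi$. For their strongest notion of admissibility they use a language $\L^3$ that describes strategies and probabilistic beliefs of all finite orders.

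But there is a gap between this definition and its intended reading. The operator $O_i$ is not in $\L^3$; it is defined in an infinitary extension $\L^4$. So a player for whom $O_1\true$ holds, and who is supposed to know nothing, may well be certain that $O_2\true$ is false. He may thus rule out, without a reason, the very state of mind that the theory attributes to him. Moving to a larger language defines a new operator, about which the same question arises. What we would like is a fixed point. Can ``all I know'' be taken with respect to the language obtained by adding \emph{that same operator} to $\L^3$? If so, in which structures?

Without probability, a related difficulty is familiar. \citet{HL01} discuss the anomalies of a canonical model built from formulas that do not mention only knowing, and remove them by adding a validity operator. \citet{BL10} remove them using structures of finite depth, and \citet{CPB23} construct a canonical Kripke structure in which only knowing behaves as intended with respect to the whole language. Probabilistic logics of only knowing have also been developed for knowledge representation \citep{BLL16,FL24}. To our knowledge, the question has not been considered for the type structures of game theory.

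Here, we answer it for finite games with at least two players, each with at least two strategies. The definition is circular in two ways. The truth of $O_i\phi$ depends on the truth of arbitrarily deep formulas containing $O_i$. It also depends on which formulas are consistent, which in turn depends on truth. We show that the second circle is harmless: exactly one notion of consistency reproduces itself. It is decidable when payoffs are rational, and it yields a characterization of iterated admissibility.

The first circle is not harmless. Call an interpretation of the operator in a structure \emph{full} if every consistent formula holds at some state. HP suggest that the \emph{canonical} structure, which has one type for each hierarchy of beliefs, is the natural home of ``all I know''. We show that it has no full interpretation. Given one, we could construct a type that knows nothing if and only if it knows something. This is a special case of our main result, Theorem~\ref{thm:trilemma}. The canonical structure is complete; it is \emph{standard}, in that its type spaces are standard Borel; and it is \emph{strongly measurable}, in that its events are just those definable in $\L^4$. Any two of these three properties are compatible with a full interpretation, but the three together are not. We also show that, in a complete structure, a fully interpreted operator is never definable in $\L^4$. If the structure is standard as well and the operator is measurable, then two types with the same beliefs at every order must differ on whether they know nothing. The negative results hold even if the only formulas of the form $O_i\phi$ allowed are the formulas $O_i\true$.

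The closest earlier result is the impossibility theorem of \citet{BK06}, of which \citet{Kar17} gives a Yablo-style version. It concerns non-probabilistic beliefs and a language strong enough to define a diagonal set, and it disappears for the basic modal language \citep{ZP10}. Our obstruction is of a different kind. The language is free of paradox, and even has complete standard models. What cannot be done in such a model is to identify a type with its hierarchy of beliefs. To prove this, we use beliefs to simulate NAND gates with countably many inputs. The connection between networks of such gates and the semantic paradoxes is well known \citep{Cook04,BGW12}; we use both the liar and the paradox of \citet{Yablo93}.

\section{Self-Referential Languages}

Throughout, we fix a finite normal-form game with $n\ge 2$ players in which each strategy set $\Sigma_i$ has at least two elements. A \emph{structure} $M$ consists of a nonempty measurable space $T_i$ of \emph{types} and a map $\beta_i$ for each player $i$. Let $X_i=\Sigma_i\times T_i$ and $X_{-i}=\prod_{j\ne i}X_j$. We require that $\beta_i(t)$, the \emph{belief} of $t\in T_i$, be a probability on $X_{-i}$, and that $t\mapsto\beta_i(t)(E)$ be measurable for each measurable $E$. Elements of $X_i$ are \emph{$i$-states}, and elements of $\prod_i X_i$ are \emph{states}. (This is the usual presentation of what HP call BFK-like structures.) The structure is \emph{complete} if, for each $i$, every probability on $X_{-i}$ is the belief of some type. It is \emph{standard} if each $T_i$ is a standard Borel space.

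We need the construction of the universal type space \citep{MZ85,BD93,HS98}. Let $S_1,\dots,S_n$ be compact metrizable spaces. Let $H_i^0$ be a single point, let $H_i^{k+1}$ be the space of probabilities on $S_{-i}\times H^k_{-i}$ with the weak topology, and let $H_i$ be the inverse limit of these spaces under the natural projections. An element of $H_i$ is a \emph{hierarchy}, and its coordinate in $H_i^k$ is its \emph{level $k$}. We use two facts.
\begin{itemize}
\item There is a homeomorphism $\gamma_i$ from $H_i$ onto the probabilities on $S_{-i}\times H_{-i}$ such that level $k+1$ of $u$ is the projection of $\gamma_i(u)$ to $S_{-i}\times H^k_{-i}$.
\item For every structure with the $S_i$ in place of the $\Sigma_i$, there are unique measurable \emph{hierarchy maps} $h_i:T_i\to H_i$ such that $\gamma_i(h_i(t))$ is the image of $\beta_i(t)$ under the maps $h_j$, $j\ne i$.
\end{itemize}
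Taking $S_i=\Sigma_i$ gives the \emph{canonical structure} $M^c$, whose components we denote by $T_i^c$ and $\beta_i^c$. The sets of types definable in HP's language $\L^4$ are the sets $h_i^{-1}(B)$ with $B\subseteq T_i^c$ Borel. A structure is \emph{strongly measurable} if these are its only measurable sets of types.

A \emph{substructure} of $M^c$ consists of nonempty sets $T_i\subseteq T_i^c$, with the relative $\sigma$-algebras and beliefs, such that for $t\in T_i$ the measure $\beta_i^c(t)$ is concentrated on a Borel set contained in $X_{-i}$. Its hierarchy maps are the inclusions, so it is strongly measurable. Conversely, if $M$ is standard and strongly measurable, then its hierarchy maps are injective. By the Lusin--Souslin theorem, an injective Borel map between standard Borel spaces takes Borel sets to Borel sets \citep[15.1, 15.2]{Kec95}. So $M$ is then isomorphic to a substructure in which each $T_i$ is Borel.

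We define \emph{$i$-formulas} for all players simultaneously. The primitive ones are $\true$, $\RAT_i$, and $\play_i(\sigma)$ for $\sigma\in\Sigma_i$. Boolean combinations of $i$-formulas are $i$-formulas. If $\chi$ is \emph{$i$-objective}, that is, a Boolean combination of $j$-formulas with $j\ne i$, then $O_i\chi$ and $\pr_i(\chi)\ge\alpha$ are $i$-formulas, where $\alpha\in[0,1]$ is rational. The language $\L^O$ consists of the Boolean combinations of formulas of the various players. Its $O$-free part is HP's $\L^3$, in the normal form that results from each player knowing his own strategy and beliefs.

A \emph{self-referential language} is a subset of $\L^O$ that contains the primitive formulas and each $O_i\true$, and is closed under subformulas, Boolean connectives, and the formation of $\pr_i(\chi)\ge\alpha$. The largest one is $\L^O$; in the smallest, $O_i$ is applied only to $\true$. We fix an arbitrary self-referential language $\L$, and ``formula'' means a formula of $\L$.

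We first give the semantics relative to a set $\Con$ of formulas that are deemed consistent. A belief $\mu$ of player $i$ is \emph{$\Con$-dense in $\chi$} if $\mu(\chi)=1$ and $\mu(\psi)>0$ for every $i$-objective $\psi$ with $\chi\wedge\psi\in\Con$. Here $\mu(\psi)$ is the probability of the set where $\psi$ is true.

\begin{definition}\label{def:int}
A \emph{$\Con$-interpretation} $V$ of $M$ specifies the $i$-states at which each $i$-formula is true. It respects the Boolean connectives, and is extended by them to all formulas. For each $i$-state $(\sigma,t)$, the set where an $i$-objective formula is true must be measurable in the completion of $\beta_i(t)$, and at $(\sigma,t)$:
\begin{itemize}
\item $\true$ is true, and $\play_i(\tau)$ is true iff $\tau=\sigma$;
\item $\RAT_i$ is true iff $\sigma$ is a best response to the marginal of $\beta_i(t)$ on $\Sigma_{-i}$;
\item $\pr_i(\chi)\ge\alpha$ is true iff $\beta_i(t)(\chi)\ge\alpha$;
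\item $O_i\chi$ is true iff $\beta_i(t)$ is $\Con$-dense in $\chi$.
\end{itemize}
We write $\Sat(M,V)$ for the set of formulas that are true at some state.
\end{definition}

HP's operator is obtained by letting $\psi$ range only over $O$-free formulas. Every satisfiable $O$-free formula of player 2 can be satisfied with a finitely supported belief, and such a belief never satisfies $O_2\true$. This is why, for them, $O_1\true$ is compatible with certainty that $O_2\true$ fails. In Definition~\ref{def:int}, $\psi$ ranges over $\L$ itself. The clauses are therefore equations rather than a recursive definition, and they need not have a solution.

There are two natural ways to say what $\Con$ should be. For HP, a formula is consistent if it holds in \emph{some} structure. Accordingly, we call $\Con$ \emph{coherent} if it is the union of the sets $\Sat(M,V)$ over all structures $M$ and all $\Con$-interpretations $V$ of $M$. Alternatively, we can fix one rich structure and regard a formula as consistent if it holds there. We call $V$ \emph{self-contained} if it is a $\Sat(M,V)$-interpretation. As we shall see, in complete structures the two approaches agree.

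\section{Characterizing Consistency}

\begin{theorem}\label{thm:logic}
There is exactly one coherent set $\Con^*$. If the payoffs are rational, it is decidable whether a given formula is in $\Con^*$.
\end{theorem}

A $\Con^*$-interpretation is \emph{full} if $\Sat(M,V)=\Con^*$. To prove the theorem, we define $\Con^*$ by recursion, show that it has a full interpretation, and then show that there is no other coherent set. We first need some notation.

The \emph{depth} of $\true$ and $\play_i(\sigma)$ is 0, that of $\RAT_i$ is 1, and that of $O_i\chi$ and $\pr_i(\chi)\ge\alpha$ is one more than that of $\chi$. A Boolean combination has the largest depth of its parts. Let $\L_k$ consist of the formulas of depth at most $k$. A \emph{rectangle} is a conjunction of one $j$-formula for each player $j$ or, in the $i$-objective case, for each $j\ne i$. Every formula is propositionally equivalent to a finite disjunction of rectangles of no greater depth, which can be taken to be $i$-objective if the formula is. Since the state space is a product, a rectangle is true somewhere iff each of its conjuncts is.

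A set $\Con$ is \emph{Boolean} if it contains $\true$ but not $\neg\true$, contains $\phi\vee\psi$ iff it contains $\phi$ or $\psi$, and is invariant under propositional equivalence (given that each player uses exactly one strategy). Each set $\Sat(M,V)$ is Boolean. Relative to a Boolean set $\Con$, we say that $\phi$ \emph{entails} $\psi$ if $\phi\wedge\neg\psi\notin\Con$, that they are \emph{equivalent} if each entails the other, and that $\eta$ \emph{splits} $\phi$ if both $\phi\wedge\eta$ and $\phi\wedge\neg\eta$ are in $\Con$.

Let $\Phi$ be a finite set of $i$-objective formulas. It \emph{covers} an $i$-formula $\phi$ if $\phi$ is a Boolean combination of primitive formulas and formulas $\pr_i(\chi)\ge\alpha$ and $O_i\chi$ with $\chi\in\Phi$. A \emph{$\Phi$-cell} is the conjunction of a formula $\bigwedge_{j\ne i}\play_j(\sigma_j)$ and one of $\chi,\neg\chi$ for each $\chi\in\Phi$. The cell \emph{lies in} $\chi$ if the choice was $\chi$. An $i$-formula in $\L_{k+1}$ is covered by some $\Phi\subseteq\L_k$, and the $\Phi$-cells are then in $\L_k$.

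A \emph{$(\Con,\Phi)$-summary} is a triple $(\sigma,p,b)$, where $\sigma\in\Sigma_i$, $p$ is a probability on the $\Phi$-cells in $\Con$, and $b\in\{0,1\}$. Let $\theta_p$ be the disjunction of the cells in the support of $p$. A summary gives a truth value to each formula covered by $\Phi$. Primitive formulas and formulas $\pr_i(\chi)\ge\alpha$ are evaluated using $\sigma$ and $p$ in the obvious way. The summary satisfies $O_i\chi$ if $b=1$ and the support of $p$ consists of exactly the cells in $\Con$ that lie in $\chi$. For Boolean $\Con$, the condition on the support says that $\chi$ is equivalent to $\theta_p$.

\begin{lemma}\label{lem:summary}
Let $V$ be a $\Con$-interpretation, where $\Con$ is Boolean and contains every $\Phi$-cell that is true somewhere. Define the summary of an $i$-state $(\sigma,t)$ to be $(\sigma,p,b)$, where $p(D)=\beta_i(t)(D)$ for each cell $D$, and $b=1$ iff $\beta_i(t)$ is $\Con$-dense in $\theta_p$. Then an $i$-state and its summary agree on all formulas covered by $\Phi$.
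\end{lemma}

\begin{proof}
Only $O_i\chi$ needs comment. If $\beta_i(t)$ is $\Con$-dense in $\chi$, then the support of $p$ consists of the cells in $\Con$ that lie in $\chi$. Whenever the support has this form, $\chi$ and $\theta_p$ are equivalent and both have probability 1, so density in one is the same as density in the other.
\end{proof}

To \emph{spread} a mass over a formula $\chi$ is to distribute it, with positive weights, over a countable set of points satisfying $\chi$, chosen so that every formula true at some point satisfying $\chi$ is true at one of the chosen points. This is possible because $\L$ is countable.

\begin{lemma}\label{lem:C}
There is a Boolean set $\Con^*$, whose formulas of depth 0 are those true of some strategy profile, such that:
\begin{itemize}
\item[(a)] a rectangle is in $\Con^*$ iff each of its conjuncts is;
\item[(b)] if $\Phi$ covers $\phi$, then $\phi\in\Con^*$ iff some $(\Con^*,\Phi)$-summary satisfies $\phi$;
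\item[(c)] for each $i$-objective $\chi\in\Con^*$, there are infinitely many pairwise contradictory $O$-free $i$-objective formulas $\eta$ with $\chi\wedge\eta\in\Con^*$.
\end{itemize}
Moreover, $\Sat(M,V)\subseteq\Con^*$ for every $\Con^*$-interpretation $V$ of a structure $M$.
\end{lemma}

\begin{proof}
We use objects of finite depth, in the spirit of \citet{BL10}. We define sets $W_i^k$ at whose elements the $i$-formulas in $\L_k$ have truth values, and let $\Con_k$ consist of the formulas in $\L_k$ that are true somewhere in $\prod_iW_i^k$. Let $W_i^0=\Sigma_i$. Let $W_i^{k+1}$ consist of the triples $(\sigma,\mu,\lambda)$, where $\sigma\in\Sigma_i$, $\mu$ is a countably supported probability on $W_{-i}^k$, and $\lambda\in\{0,1\}$. Formulas are evaluated at such a triple as in Definition~\ref{def:int}, except that $O_i\chi$ is true iff $\lambda=1$ and $\mu$ is $\Con_k$-dense in $\chi$.

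Suppose that $\Phi\subseteq\L_k$ covers $\phi$. We claim that $\phi\in\Con_{k+1}$ iff some $(\Con_k,\Phi)$-summary satisfies $\phi$. As in Lemma~\ref{lem:summary}, a triple $(\sigma,\mu,\lambda)$ agrees on $\phi$ with the summary $(\sigma,p,b)$, where $p(D)=\mu(D)$, and $b=1$ iff $\lambda=1$ and $\mu$ is $\Con_k$-dense in $\theta_p$. Every summary arises in this way: spread $p(D)$ over each cell $D$ in the support of $p$, and take $\lambda=b$. This proves the claim.

It follows by induction that $\Con_{k+1}\cap\L_k=\Con_k$. This is clear for $k=0$. For $k\ge1$, an $i$-formula in $\L_k$ is covered by some $\Phi\subseteq\L_{k-1}$. By the induction hypothesis, $\Con_k$ and $\Con_{k-1}$ contain the same $\Phi$-cells, so the claim applies with the same summaries at both levels. Other formulas are disjunctions of rectangles. Thus $\Con^*=\bigcup_k\Con_k$ is Boolean and satisfies (a) and (b).

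For (c), we show by induction on depth that each $i$-formula $\phi\in\Con^*$ is split by an $O$-free $i$-formula. The corresponding statement for $i$-objective formulas of the same depth then follows from (a), by splitting one conjunct of a rectangle. If $\phi$ has depth 0, use $\pr_i(\play_j(\tau))\ge1/2$ for some $j\ne i$ and $\tau\in\Sigma_j$; here we need $|\Sigma_j|\ge2$. Otherwise, cover $\phi$ by a set $\Phi$ of formulas of smaller depth, take a summary $(\sigma,p,b)$ that satisfies $\phi$, and fix a cell $D_0$ in the support of $p$. Some $O$-free $i$-objective formula $\eta$ splits $D_0$. For each $D$ in the support, divide $p(D)$ in positive shares among those of $D\wedge\eta$ and $D\wedge\neg\eta$ that are in $\Con^*$. The resulting $(\Con^*,\Phi\cup\{\eta\})$-summary still satisfies $\phi$. Varying the shares within $D_0$ varies the probability of $\eta$, so $\pr_i(\eta)\ge\alpha$ splits $\phi$ for a suitable $\alpha$. Splitting repeatedly gives formulas $\eta_1$, $\neg\eta_1\wedge\eta_2$, $\neg\eta_1\wedge\neg\eta_2\wedge\eta_3,\dots$ as required in (c).

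The last statement follows by induction on depth. If it holds for $\L_k$, then Lemma~\ref{lem:summary} and (b) give it for the $i$-formulas in $\L_{k+1}$, and (a) gives it for the rest of $\L_{k+1}$.
\end{proof}

\begin{lemma}\label{lem:countable}
Some countable substructure of $M^c$ has a full interpretation.
\end{lemma}

\begin{proof}
We first build a countable structure, and then map it into $M^c$. For each $i$ and each $i$-formula $\phi\in\Con^*$, introduce a type $t_\phi$ of player $i$. Choose a set $\Phi_\phi$ covering $\phi$ and a $(\Con^*,\Phi_\phi)$-summary $(\sigma_\phi,p_\phi,b_\phi)$ satisfying $\phi$. Let $x_\phi=(\sigma_\phi,t_\phi)$, and write $\theta_\phi$ for $\theta_{p_\phi}$. For a rectangle $\rho=\bigwedge_{j\ne i}\rho_j$ in $\Con^*$, let $x_\rho=(x_{\rho_j})_{j\ne i}$.

For each cell $D$ in the support of $p_\phi$, let $R_D$ be the set of points $x_\rho$ such that $\rho$ entails $D$. These sets are nonempty and disjoint. The belief of $t_\phi$ gives $R_D$ mass $p_\phi(D)$. If $b_\phi=0$, this mass is put on one point of $R_D$. If $b_\phi=1$, every point of $R_D$ gets positive weight; we specify the weights below.

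Define truth by induction on formulas, using the clauses of Definition~\ref{def:int}, except that we provisionally declare $O_i\chi$ true at $t_\phi$ iff $b_\phi=1$ and $\chi$ is equivalent to $\theta_\phi$. We claim that
\begin{equation}\label{eq:truth}
\text{if an $i$-formula $\psi$ is true at $x_\phi$, then $\phi\wedge\psi\in\Con^*$.}
\end{equation}
We proceed by induction on the depth of $\psi$, for all $i$ and $\phi$ at once. At depth 0, the chosen summary satisfies $\phi\wedge\psi$. Suppose that (\ref{eq:truth}) holds for $\L_k$. By Lemma~\ref{lem:C}(a), for $i$-objective $\chi\in\L_k$,
\begin{equation}\label{eq:rect}
\text{if $\chi$ is true at $x_\rho$, then $\rho\wedge\chi\in\Con^*$.}
\end{equation}
Applying this to $\neg\chi$ shows that if $\rho$ entails $\chi$, then $\chi$ is true at $x_\rho$.

Now let $\psi\in\L_{k+1}$ be true at $x_\phi$, and let $\Psi\subseteq\L_k$ cover $\psi$. For $D$ in the support of $p_\phi$ and a $\Psi$-cell $D'$, let $q(D\wedge D')$ be the weight that $t_\phi$ gives to the points of $R_D$ where $D'$ is true. By (\ref{eq:rect}), if this is positive then $D\wedge D'\in\Con^*$. So $(\sigma_\phi,q,b_\phi)$ is a $(\Con^*,\Phi_\phi\cup\Psi)$-summary. The marginals of $q$ are $p_\phi$ and the actual distribution of the $\Psi$-cells under the belief of $t_\phi$. If $b_\phi=1$, then $q$ is positive on every such $D\wedge D'$ that is in $\Con^*$, since some rectangle in $\Con^*$ entails it; so in this case $\theta_q$ is equivalent to $\theta_\phi$. Therefore the new summary agrees with $(\sigma_\phi,p_\phi,b_\phi)$ on $\phi$ and with $x_\phi$ on $\psi$. Lemma~\ref{lem:C}(b) gives (\ref{eq:truth}).

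Taking $\psi=\neg\phi$ in (\ref{eq:truth}) shows that $\phi$ is true at $x_\phi$. Hence every formula in $\Con^*$ is true somewhere. We next check that the provisional clause agrees with the real one. If $b_\phi=1$, then by (\ref{eq:rect}) and the remark following it, $t_\phi$ gives $\psi$ positive probability iff $\theta_\phi\wedge\psi\in\Con^*$. So its belief is $\Con^*$-dense in $\chi$ iff $\chi$ is equivalent to $\theta_\phi$ (for necessity, consider $\psi=\neg\chi$ and $\psi=\neg\theta_\phi$). If $b_\phi=0$, the belief has finite support. A formula to which it gives probability 1 is in $\Con^*$ by (\ref{eq:rect}), so by Lemma~\ref{lem:C}(c) the belief is not $\Con^*$-dense in any formula. We thus have a full interpretation.

It remains to choose the weights so that truth depends only on strategies and hierarchies. Give the types $t=t_\phi$ with $b_\phi=1$ pairwise disjoint infinite sets $J_t\subseteq\NN$, with $\sum_{m\in J_t}4^{-m}$ smaller than every positive value of $p_\phi$. Set aside one point in each $R_D$. Give all the other points weights $4^{-m}$, with distinct $m\in J_t$, and give each point set aside the rest of the mass of its cell.

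By Lemma~\ref{lem:C}(c), the belief of $h_i(t)$ has infinitely many atoms, since $O$-free formulas depend only on strategies and hierarchies. All but finitely many of these atoms have mass $\sum_{m\in J}4^{-m}$ for some nonempty $J\subseteq J_t$, and such a sum determines $J$. So no other type has the same hierarchy as $t$. The types with $b_\phi=0$ satisfy no formula $O_i\chi$. Thus the truth of $O_i\chi$ depends only on the hierarchy. By induction on formulas, the interpretation passes to the countable substructure formed by the sets $h_i(T_i)$, with all probabilities of formulas preserved.
\end{proof}

\begin{lemma}\label{lem:universal}
Suppose that some structure has a $\Con$-interpretation. Then there is a complete standard structure $\widehat M$ with a $\Con$-interpretation $\widehat V$ under which every formula defines a measurable set, such that $\Sat(M,V)\subseteq\Sat(\widehat M,\widehat V)$ for every $\Con$-interpretation $V$ of every structure $M$.
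\end{lemma}

\begin{proof}
Let $\Lambda_i$ be the compact space of truth assignments to the formulas $O_i\chi$, which we call \emph{labels}. Form the universal spaces $H_i$ over $S_i=\Sigma_i\times\Lambda_i$. Evaluate $i$-formulas on $S_i\times H_i$ as usual, but read $O_i\chi$ off the label. Every formula then defines a Borel set. Define $\ell_i:H_i\to\Lambda_i$ by letting $\ell_i(u)$ make $O_i\chi$ true iff $\gamma_i(u)$ is $\Con$-dense in $\chi$. This map is Borel.

We now impose common belief that the labels are right. For $B\subseteq H_j$, let $B^\ell=\{(\sigma,\ell_j(u),u):\sigma\in\Sigma_j,\ u\in B\}$. Define decreasing Borel sets by $B_{i,0}=H_i$ and
\[
B_{i,m+1}=\Big\{u\in H_i:\gamma_i(u)\Big(\prod_{j\ne i}B_{j,m}^\ell\Big)=1\Big\},
\]
and let $\widehat T_i=\bigcap_mB_{i,m}$. Then $u\in\widehat T_i$ iff $\gamma_i(u)$ is concentrated on $\prod_{j\ne i}\widehat T_j^\ell$. Identifying $\widehat T_j^\ell$ with $\Sigma_j\times\widehat T_j$ gives a complete standard structure with a $\Con$-interpretation, provided that the sets $\widehat T_i$ are nonempty.

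Let $V$ be a $\Con$-interpretation of $M$. Replace the $\sigma$-algebra of $T_i$ by the one generated by the formulas $\pr_i(\chi)\ge\alpha$ and $O_i\chi$. The $i$-objective formulas define an algebra of sets that generates the new $\sigma$-algebra on $X_{-i}$. So the completed beliefs restrict to that $\sigma$-algebra and, by the monotone class theorem, depend measurably on the type. Attaching to each type the label that $V$ gives it makes $M$ a structure over the spaces $S_i$. Let $g_i:T_i\to H_i$ be its hierarchy maps. By induction on formulas, $(\sigma,t)$ satisfies the same formulas as the triple consisting of $\sigma$, the label of $t$, and $g_i(t)$. Since $V$ is a $\Con$-interpretation, that label is $\ell_i(g_i(t))$. Induction on $m$ now gives $g_i(t)\in B_{i,m}$ for all $i$ and $t$. So the sets $\widehat T_i$ are nonempty and $\Sat(M,V)\subseteq\Sat(\widehat M,\widehat V)$.
\end{proof}

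\begin{lemma}\label{lem:unique}
If $M$ is complete and $V$ is self-contained, then $\Sat(M,V)=\Con^*$.
\end{lemma}

\begin{proof}
Let $\Con=\Sat(M,V)$. We show by induction on $k$ that $\Con$ and $\Con^*$ agree on $\L_k$ and that, relative to $\Con$, each $i$-formula in $\Con\cap\L_k$ is split by some $i$-formula. For $k=0$, the agreement is clear, and by completeness we can again split using $\pr_i(\play_j(\tau))\ge1/2$.

Let $\phi\in\L_{k+1}$ be an $i$-formula, covered by $\Phi\subseteq\L_k$. By the induction hypothesis, each $\Phi$-cell $D\in\Con$ is split by an $i$-objective formula $\eta_D$. Given a $(\Con,\Phi)$-summary $(\sigma,p,b)$, construct a belief as follows. For each $D$ in the support of $p$, spread $p(D)$ over $D$ if $b=1$, and put $p(D)$ on a single point satisfying $D$ if $b=0$. In the first case the belief is $\Con$-dense in $\theta_p$. In the second it is not, since it misses $D\wedge\eta_D$ or $D\wedge\neg\eta_D$. By completeness, every summary is therefore the summary of an $i$-state.

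By Lemma~\ref{lem:summary}, $\phi\in\Con$ iff some $(\Con,\Phi)$-summary satisfies $\phi$. Since $\Con$ and $\Con^*$ contain the same $\Phi$-cells, this holds iff $\phi\in\Con^*$. Rectangles extend the agreement to all of $\L_{k+1}$. Finally, in either case of the construction, we can realize the same summary with two different probabilities for $D\wedge\eta_D$. So if $\phi\in\Con$, some formula $\pr_i(D\wedge\eta_D)\ge\alpha$ splits it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logic}]
Lemmas~\ref{lem:C} and~\ref{lem:countable} show that $\Con^*$ is coherent. Let $\Con$ be any coherent set. It is nonempty, since every structure has a $\emptyset$-interpretation (read $O_i\chi$ as $\pr_i(\chi)\ge1$). So some structure has a $\Con$-interpretation, and Lemma~\ref{lem:universal} applies. By coherence, $\Sat(\widehat M,\widehat V)=\Con$. Thus $\widehat V$ is self-contained, and $\Con=\Con^*$ by Lemma~\ref{lem:unique}.

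Parts (a) and (b) of Lemma~\ref{lem:C} give a decision procedure by recursion on depth. Once we know which $\Phi$-cells are in $\Con^*$, the existence of a summary satisfying $\phi$ amounts to the solvability of one of finitely many systems of strict and weak linear inequalities with rational coefficients.
\end{proof}

We can now see that, in a complete structure, fullness is a minimal demand. It follows from self-containment, and also from the existence of a single type that knows nothing.

\begin{proposition}\label{pro:full}
If $M$ is complete, the following are equivalent:
\begin{itemize}
\item[(a)] $V$ is a full interpretation of $M$;
\item[(b)] $V$ is a self-contained interpretation of $M$;
\item[(c)] $V$ is a $\Con^*$-interpretation of $M$ and, for some $i$, $O_i\true$ is true at some state.
\end{itemize}
\end{proposition}

\begin{proof}
The equivalence of (a) and (b) follows from Lemma~\ref{lem:unique}. By Lemma~\ref{lem:C}(b), each $O_i\true$ is in $\Con^*$, so (a) implies (c). If (c) holds, then every $j$-formula in $\Con^*$ with $j\ne i$ gets positive probability from some type, and so is true somewhere. This includes $O_j\true$, so every $i$-formula in $\Con^*$ is true somewhere as well. Now (a) follows from Lemma~\ref{lem:C}.
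\end{proof}

The operator still does the job for which it was introduced. Take $\L=\L^O$. Let $\Sigma_i^0=\Sigma_i$, and let $\Sigma_i^{k+1}$ consist of the strategies in $\Sigma_i^k$ that no mixed strategy weakly dominates with respect to $\Sigma_{-i}^k$. Let $G_i^0$ be $\true$, and let $G_i^{k+1}$ be
\[
\RAT_i\wedge P_i^k\wedge O_i\Big(\bigwedge_{j\ne i}G_j^k\Big),
\]
where $P_i^k$ is the disjunction of those formulas $\play_i(\sigma)$ for which $\play_i(\sigma)\wedge G_i^k\in\Con^*$. (The conjunct $P_i^k$ follows \citet{HP19}.)

\begin{corollary}
The following are equivalent:
\begin{itemize}
\item[(a)] $\sigma\in\Sigma_i^k$;
\item[(b)] $\play_i(\sigma)\wedge G_i^k$ is true at some state under some $\Con^*$-interpretation.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:logic}, (b) says that the formula is in $\Con^*$. We use induction on $k$, the case $k=0$ being clear. Let $\chi=\bigwedge_{j\ne i}G_j^k$. By the induction hypothesis and Lemma~\ref{lem:C}(a), the $\{\chi\}$-cells in $\Con^*$ that lie in $\chi$ correspond to the profiles in $\Sigma_{-i}^k$. By Lemma~\ref{lem:C}(b), $\play_i(\sigma)\wedge G_i^{k+1}\in\Con^*$ iff $\sigma\in\Sigma_i^k$ and $\sigma$ is a best response to a probability with support exactly $\Sigma_{-i}^k$. By a lemma of \citet{Pearce84}, the latter holds iff no mixed strategy weakly dominates $\sigma$ with respect to $\Sigma_{-i}^k$.
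\end{proof}

\section{Canonical and Complete Structures}

\subsection{Canonical Structures}

Write $I_i$ for $O_i\true$, and call a type \emph{ignorant} if it satisfies $I_i$. All our negative results come from the following lemma. The idea is that an ignorant type of player 1 must consider it possible that player 2 is ignorant and gives $I_1$ probability exactly $1/2$. We arrange that the only candidates for this role achieve exactly $1/2$ just when some input type is \emph{not} ignorant.

\begin{lemma}\label{lem:gate}
Let $V$ be a full interpretation of a complete structure $M$. There are maps $N:T_1^\NN\to T_1$ and $N^c:(T_1^c)^\NN\to T_1^c$ such that:
\begin{itemize}
\item[(a)] $N(z_0,z_1,\dots)$ is ignorant iff some $z_m$ is not ignorant;
\item[(b)] $h_1(N(z_0,z_1,\dots))=N^c(h_1(z_0),h_1(z_1),\dots)$;
\item[(c)] $N^c$ is continuous, and level $k+1$ of its value depends only on level $k$ of its arguments;
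\item[(d)] a substructure of $M^c$ that contains $N^c(z_0,z_1,\dots)$ contains every $z_m$.
\end{itemize}
\end{lemma}

\begin{proof}
Let
\[
A\;=\;I_2\ \wedge\ \pr_2(I_1)\ge\tfrac12\ \wedge\ \pr_2(\neg I_1)\ge\tfrac12 .
\]
By Lemma~\ref{lem:C}, $I_1$ and $\neg I_1$ are in $\Con^*$, and hence so are $A$ and $\neg A$. Fix a strategy of player 1 and a $j$-state for each $j\ge3$. They complete each type $z\in T_1$ to a point $\hat z\in X_{-2}$.

For each $2$-formula $\psi$ with $A\wedge\psi\in\Con^*$, choose a set $\Phi_\psi$ covering $A\wedge\psi$ and a $(\Con^*,\Phi_\psi)$-summary satisfying $A\wedge\psi$. Since it satisfies $A$, the summary has the form $(\sigma_\psi,p_\psi,1)$, where $p_\psi$ is positive on all the $\Phi_\psi$-cells in $\Con^*$ and gives $I_1$ probability $1/2$. For each of these cells $D$, fix a probability $\nu_D$ spread over $D$. Call $(\psi,D)$ a \emph{guess} if, in addition, $D$ does not lie in $I_1$. The set of guesses is countable and nonempty. For a guess $(\psi,D)$ and a type $z\in T_1$, use completeness to choose a $2$-state $y_{\psi,D}(z)$ with strategy $\sigma_\psi$ and belief
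\begin{equation}\label{eq:y}
\sum_{D'}p_\psi(D')\,\nu_{D'}\;+\;\tfrac12\,p_\psi(D)\,(\delta_{\hat z}-\nu_D),
\end{equation}
where $\delta$ denotes a point mass. Thus half the mass of $D$ is moved to $\hat z$. This belief is $\Con^*$-dense in $\true$, whatever $z$ is.

If $z$ is ignorant, then (\ref{eq:y}) gives $I_1$ probability greater than $1/2$. So $A$ is false at $y_{\psi,D}(z)$ for every guess. If $z$ is not ignorant, then for each $\psi$ with $A\wedge\psi\in\Con^*$ there is a guess $(\psi,D)$ such that $\hat z$ satisfies $D$. For that guess, the summary of $y_{\psi,D}(z)$ is $(\sigma_\psi,p_\psi,1)$, so $A\wedge\psi$ is true there by Lemma~\ref{lem:summary}.

Fix a probability $\kappa_2$ on $X_2$ spread over $\neg A$ and, for $j\ge3$, a probability $\kappa_j$ on $X_j$ spread over $\true$. Fix positive numbers $\epsilon_{\psi,D,m}$ with sum $1/2$, indexed by the guesses and $m\in\NN$. Let $N(z_0,z_1,\dots)$ be a type with belief
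\begin{equation}\label{eq:N}
\Big(\tfrac12\kappa_2+\sum_{\psi,D,m}\epsilon_{\psi,D,m}\,\delta_{y_{\psi,D}(z_m)}\Big)\times\kappa_3\times\dots\times\kappa_n .
\end{equation}
If every $z_m$ is ignorant, this belief gives $A$ probability 0, so the type is not ignorant. Suppose that some $z_m$ is not ignorant, and let $\psi\in\Con^*$ be a $2$-formula. If $\neg A\wedge\psi\in\Con^*$, then $\kappa_2(\psi)>0$. Otherwise $A\wedge\psi\in\Con^*$, and some $y_{\psi,D}(z_m)$ satisfies $\psi$. So (\ref{eq:N}) gives positive probability to every $1$-objective rectangle in $\Con^*$, and the type is ignorant. This proves (a).

Neither the weights nor the measures $\nu_D$ and $\kappa_j$ depend on the inputs. Replace these measures, and the fixed components of $\hat z$, by their images under the hierarchy maps. Then (\ref{eq:y}) and (\ref{eq:N}) make sense for arbitrary inputs in $T_1^c$, and they define $N^c$, since a belief determines a type in $M^c$. Part (b) follows from the defining property of the hierarchy maps. Forming point masses, countable mixtures with fixed weights, and products with fixed measures are continuous operations, as is $(\beta_i^c)^{-1}$. So $N^c$ is continuous. Level $k+1$ of a type is the projection of its belief to level $k$, and a level determines all lower levels; this gives the rest of (c). For (d), a substructure that contains a type contains the atoms of its belief. Apply this first to (\ref{eq:N}) and then to (\ref{eq:y}).
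\end{proof}

In the canonical structure, gates can be wired together in any way at all. We state this standard fixed-point argument with a parameter $a$ in the Cantor space $2^\NN$, which we need later.

\begin{lemma}\label{lem:solve}
Let $J$ be countable and let $F:2^\NN\times(T_1^c)^J\to(T_1^c)^J$ be continuous. Suppose that, for fixed $a$, level $k+1$ of the coordinates of $F(a,\vec z)$ depends only on level $k$ of the coordinates of $\vec z$. Then there is a continuous map $a\mapsto\vec z(a)$ with $\vec z(a)=F(a,\vec z(a))$.
\end{lemma}

\begin{proof}
Iterate $F(a,\cdot)$ from a starting point that does not depend on $a$. By induction on $k$, level $k$ of the $m$th iterate is the same for all $m\ge k$. The iterates therefore converge, and each level of the limit is continuous in $a$. The limit is a fixed point because $F$ is continuous.
\end{proof}

\begin{theorem}\label{thm:liar}
The canonical structure has no full interpretation. Consequently, it has no self-contained interpretation, and no $\Con^*$-interpretation under which some type is ignorant.
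\end{theorem}

\begin{proof}
Suppose that $M^c$ has a full interpretation, and apply Lemma~\ref{lem:gate}. Here $N=N^c$. By Lemma~\ref{lem:solve}, there is a type $z$ with $z=N(z,z,\dots)$. This type is ignorant iff it is not. The second sentence follows from Proposition~\ref{pro:full}.
\end{proof}

For the smallest self-referential language, the theorem has a consequence that can be stated without the operator. Suppose that we designate a Borel set of ``cautious'' types for each player in the universal type space. Consider the events generated from these sets, strategies, and rationality by Boolean operations and rational probability thresholds. Then the cautious types cannot, for every player, be exactly those that give positive probability to each nonempty such event about the other players.

\subsection{Complete Structures}

By Lemma~\ref{lem:universal}, completeness alone does not produce a liar. Completeness gives a type $N(z,z,\dots)$ for each $z$, but it does not make that type equal to $z$. It does, however, let us build every well-founded network of gates, and this already has strong consequences. We use the fact that the Borel hierarchy of $2^\NN$ does not collapse \citep[22.4]{Kec95}. Since continuous preimages do not raise Borel rank, it has the following consequence.
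\begin{quote}
$(*)$ If every Borel subset of $2^\NN$ is the preimage of $B\subseteq T_1^c$ under some continuous map, then $B$ is not Borel.
\end{quote}

\begin{lemma}\label{lem:borel}
Let $V$ be a full interpretation of a complete structure $M$. For every Borel set $E\subseteq2^\NN$, there is a map $f_E:2^\NN\to T_1$ such that $h_1\circ f_E$ is continuous, and $f_E(a)$ is ignorant iff $a\in E$.
\end{lemma}

\begin{proof}
If $E$ is clopen, map $E$ to one ignorant type and its complement to one type that is not ignorant. If $E_0,E_1,\dots$ have such maps, then by Lemma~\ref{lem:gate} the map $a\mapsto N(f_{E_0}(a),f_{E_1}(a),\dots)$ works for the union of their complements. So the sets that have such a map are closed under complements and countable unions.
\end{proof}

\begin{theorem}\label{thm:undefinable}
Let $V$ be a full interpretation of a complete structure $M$, and let $i$ be a player.
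\begin{itemize}
\item[(a)] The set of ignorant types of player $i$ is not of the form $h_i^{-1}(B)$ with $B$ Borel; that is, it is not definable in $\L^4$.
\item[(b)] If $M$ is standard and this set is measurable, then there are two types of player $i$ with the same hierarchy, only one of which is ignorant.
\end{itemize}
\end{theorem}

\begin{proof}
By renaming the players, we can take $i=1$. If the set were $h_1^{-1}(B)$, then $E=(h_1\circ f_E)^{-1}(B)$ for every Borel $E$, so (a) follows from $(*)$. If (b) failed, the hierarchies of the ignorant types and those of the other types would be disjoint analytic sets. Any two such sets are separated by a Borel set \citep[14.7]{Kec95}, contradicting (a).
\end{proof}

Thus, in a complete structure, what a player ``only knows'' either is not determined by his hierarchy, or is determined by it in a non-Borel way. We now show that the second possibility can occur in a strongly measurable structure, but only if that structure is not standard.

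\begin{theorem}\label{thm:trilemma}
Consider the three properties of being complete, being standard, and being strongly measurable.
\begin{itemize}
\item[(a)] No structure with all three properties has a full interpretation.
\item[(b)] For any two of the properties, some structure with those two has a full interpretation.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), suppose that $M$ has all three properties and a full interpretation. We can assume that $M$ is a substructure of $M^c$ and that $T_1$ is Borel. Then $N$ is the restriction of $N^c$, and the maps $f_E$ are continuous. Given a Borel set $E\subseteq2^\NN$, we construct a continuous map $g:2^\NN\to T_1^c$ such that
\begin{equation}\label{eq:g}
g(a)\in T_1\quad\text{iff}\quad a\notin E.
\end{equation}
By $(*)$, this is a contradiction. The type $g(a)$ will be the output of a network that is well founded if $a\notin E$, and contains Yablo's paradox if $a\in E$. (The idea is akin to the existence of pseudo-well-orderings that carry no jump hierarchy \citep{Fri76}.)

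Since $E$ is Borel, there are a closed set $K\subseteq\NN^\NN$ and a continuous bijection $e:K\to E$ \citep[13.7]{Kec95}. For a finite sequence $s$ of natural numbers, let $E_s$ be the image under $e$ of the elements of $K$ that extend $s$. It is Borel by the Lusin--Souslin theorem. Let $\mathcal T_a$ be the tree of those $s$ such that some element of $E_s$ agrees with $a$ on the first $|s|$ bits. For each $s$, the set $\{a:s\in\mathcal T_a\}$ is clopen. Since $K$ is closed and $e$ is continuous, $r$ is an infinite branch of $\mathcal T_a$ iff $r\in K$ and $e(r)=a$.

Fix an ignorant type $z^*\in T_1$. Consider the following equations in unknowns $u_s,v_s,w_s\in T_1^c$, where $s$ ranges over all finite sequences:
\[
u_s=\begin{cases}N^c(f_{E_s}(a),w_s,w_s,\dots)&\text{if }s\in\mathcal T_a,\\ z^*&\text{otherwise,}\end{cases}
\]
\[
v_s=N^c\big((u_{s'})_{s'\supsetneq s}\big),\qquad w_s=N^c(v_s,v_s,\dots).
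\]
Here the proper extensions $s'$ of $s$ are listed in a fixed order. By Lemmas~\ref{lem:gate}(c) and~\ref{lem:solve}, the equations have a solution that is continuous in $a$. Let $g(a)=w_\emptyset$.

Suppose that $a\notin E$, so that $\mathcal T_a$ has no infinite branch. If $u_{s'}\in T_1$ for all $s'\supsetneq s$, then $v_s$, $w_s$, and $u_s$ are in $T_1$, because $T_1$ is closed under $N^c$. Also, $u_s\in T_1$ for all $s\notin\mathcal T_a$. Well-founded induction on $\mathcal T_a$ shows that all the unknowns are in $T_1$. In particular, $g(a)\in T_1$.

Now suppose that $a\in E$ and $g(a)\in T_1$. By Lemma~\ref{lem:gate}(d), $T_1$ contains $v_\emptyset$, hence $u_s$ for all nonempty $s$, and hence $w_s$ and $v_s$ for all nonempty $s\in\mathcal T_a$. So we can apply Lemma~\ref{lem:gate}(a) to the equations for these types. For $m\ge1$, let $s_m$ be the initial segment of $e^{-1}(a)$ of length $m$. These sequences are in $\mathcal T_a$, and they are the only nonempty $s$ with $a\in E_s$. For nonempty $s$, it follows that $u_s$ fails to be ignorant iff $s$ is one of the $s_m$ and $w_s$ is ignorant. Therefore
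\[
\text{$w_{s_m}$ is ignorant}\quad\text{iff}\quad\text{no $w_{s_{m'}}$ with $m'>m$ is ignorant.}
\]
If some $w_{s_m}$ were ignorant, then no later one would be, which would make $w_{s_{m+1}}$ ignorant after all. So none is ignorant; but then $w_{s_1}$ is. This contradiction proves (\ref{eq:g}), and hence (a).

For (b), Lemma~\ref{lem:countable} gives a standard, strongly measurable structure with a full interpretation. Lemma~\ref{lem:universal}, applied to $\Con^*$, gives a complete standard one. For the remaining pair, we close the countable substructure of Lemma~\ref{lem:countable} under the formation of beliefs.

Let $U$ be the disjoint union of the spaces $T_j^c$. For a probability $\pi$ on $\Sigma_{-j}\times T^c_{-j}$, let $\pi^\flat$ be the average of its $n-1$ marginals on the type spaces, viewed as a probability on $U$. Thus $\pi^\flat(B)=1$ iff $\pi$ is certain that the types of all the other players are in $B$. Define a Markov kernel on $U$ by $P(t,\cdot)=\beta_j^c(t)^\flat$ for $t\in T_j^c$. Let $U_0$ consist of the types of the countable substructure. For countable ordinals $\xi$, let
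\[
U_{\xi+1}=\{t\in U:P(t,U_\xi)=1\},
\]
and take unions at limits. Since $U_0\subseteq U_1$, this is an increasing sequence of Borel substructures. Let $M$ be its union over all $\xi<\omega_1$. It is a substructure, and so is strongly measurable.

We extend the full interpretation of $U_0$ by recursion on $\xi$. On $U_{\xi+1}$, define truth by applying the clauses of Definition~\ref{def:int}, with $\Con=\Con^*$, to the truth values already defined on $U_\xi$. This changes nothing on $U_\xi$, where the clauses already hold. At each stage, all formulas define Borel sets. The belief of each type of $M$ is concentrated on the states of a single stage, so all formulas are measurable in its completion. We obtain a $\Con^*$-interpretation of $M$, and it is full because it extends a full one.

It remains to show that $M$ is complete. Let $\mu$ be a probability on the space $X_{-i}$ of $M$, and define a Borel probability on $\Sigma_{-i}\times T^c_{-i}$ by $\bar\mu(B)=\mu(B\cap X_{-i})$. Let
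\[
\nu=\sum_{m\ge0}2^{-m-1}\,\bar\mu^\flat P^m .
\]
The uncountably many sets $U_{\xi+1}\setminus U_\xi$ are disjoint, so we can fix $\xi$ such that $Y=U_{\xi+1}\setminus U_\xi$ is $\nu$-null. Let
\[
Z=\{t\in U:P^m(t,Y)=0\text{ for all }m\ge0\}.
\]
Then $Z$ is Borel and disjoint from $Y$, $\bar\mu^\flat(Z)=1$, and $P(t,Z)=1$ for $t\in Z$.

We claim that $Z\cap U_\zeta\subseteq U_\xi$ for all $\zeta<\omega_1$. This is clear for $\zeta=0$ and is preserved at limits. If it holds for $\zeta$ and $t\in Z\cap U_{\zeta+1}$, then $P(t,Z\cap U_\zeta)=1$. Hence $t\in U_{\xi+1}$ and, since $t\notin Y$, we have $t\in U_\xi$. This proves the claim.

The Borel set $Z\setminus U_\xi$ therefore contains no type of $M$, so it is $\bar\mu^\flat$-null by the definition of $\bar\mu$. Thus $\bar\mu^\flat(U_\xi)=1$. The type of $M^c$ with belief $\bar\mu$ is then in $U_{\xi+1}$, and its belief in $M$ is $\mu$.
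\end{proof}

By Theorem~\ref{thm:liar}, the last structure constructed is a proper substructure of $M^c$. It is known that a complete structure may miss some hierarchies \citep{FK21}. This one is strongly measurable as well, so it is a counterexample to Theorem~4.4 of HP, which asserts that the canonical structure can be embedded in every strongly measurable complete structure. (We have not used that assertion.) The missing hierarchies are what make the example work: by Theorem~\ref{thm:trilemma}(a), a complete substructure of $M^c$ can have a full interpretation only if the set of hierarchies that it omits is not Borel.

\end{document}
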